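# Lower Bounds for the Higher-Order Grassmann-Rayleigh Quotient Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Grassmann-Rayleigh Quotient Iteration for the best rank-$(R_1,R_2,R_3)$ approximation of a real tensor was published as quadratically convergent. For every rank other than $(1,1,1)$, and dimensions at least twice the largest $R_n$, we prove that it is generically at best linear. No smooth choice of shifts and right-hand sides from first-order data improves this. If $R_1\ge R_2+R_3$, then for a generic low-rank tensor with small generic noise almost every start near the optimum converges to a wrong limit. For rank $(R,R,R)$, restoring quadratic convergence generically takes exactly $3R-3$ additional equations. We also construct exact ICA models in which the optimal subspace is unstable.

## 1 Introduction

When many channels record a few dominant sources, Independent Component Analysis (ICA) usually starts with an estimate of the signal subspace. Without prewhitening, this leads to the best rank-$(R_1,R_2,R_3)$ approximation of a tensor. The standard algorithm is the Higher-Order Orthogonal Iteration (HOOI) [2, 9]. De Lathauwer, Hoegaerts and Vandewalle [3] proposed instead a Grassmann-Rayleigh Quotient Iteration (GRQI), which extends the iterations for invariant subspaces [1] and rank-1 approximations [12]. Their Theorem 1 states that the matrix shifts are stationary at a solution. Their Theorem 2 concludes that the convergence is quadratic whenever the linear system of the iteration is nonsingular there.

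Quadratically convergent Newton methods have since been derived [5, 7], and their relation to the GRQI was raised in [4]. For eigenvectors of symmetric tensors, a Newton correction is generically quadratic both with and without an orthogonality constraint on the step [8]. The general Rayleigh quotient iterations of [10] keep that constraint. The GRQI has matrix shifts and drops the constraint. It is classical that the speed of an unconstrained Newton step on a Lagrangian depends on the multiplier estimate [11], but we know of no earlier correction of the two theorems in [3].

This paper determines how fast the GRQI is and how far it can be improved. Both theorems turn out to be false beyond rank $(1,1,1)$, because in general only the traces of the shifts are stationary. The way in which the iteration fails depends on whether the ranks satisfy the strict triangle inequality.

Section 2 fixes the definitions. In Sect. 3 we compute the derivative of the iteration and its generic behaviour under small noise. In Sect. 4 we prove a lower bound for all shifts computed from first-order data, and find the smallest bordering that repairs the method for rank $(R,R,R)$. Section 5 contains examples for two of the ICA variants in [3]; one is an explicit $3\times3\times2$ tensor that can be checked by hand. Section 6 is the conclusion. All results are local, and the generic ones assume dimensions at least twice the largest rank.

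**Notation.** All quantities are real. Tensors are calligraphic, and matrices and linear operators are bold-face. The indices $(n,l,m)$ are a cyclic permutation of $(1,2,3)$. A symbol such as $\mathbf X$ stands for the triple $(\mathbf X_1,\mathbf X_2,\mathbf X_3)$, and triples carry the Frobenius inner product. We write $\mathbf A_{(n)}$ for the $n$-mode unfolding of $\mathcal A$, $\otimes$ for the Kronecker product and $\dagger$ for the pseudo-inverse. The matrix $\mathbf X_n^\perp$ completes a column-wise orthonormal $\mathbf X_n$ to an orthogonal matrix.

## 2 Basic Definitions

Let $\mathcal A\in\mathbb R^{I_1\times I_2\times I_3}$ and $\mathbf X_n\in\mathbb R^{I_n\times R_n}$. The *core* is $\mathcal B=\mathcal A\times_1\mathbf X_1^T\times_2\mathbf X_2^T\times_3\mathbf X_3^T$. The best approximation is found by maximizing $g(\mathbf X)=\|\mathcal B\|^2$ over column-wise orthonormal matrices [2]. Half the Euclidean gradient of $g$ is

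$$\mathbf\Phi_n(\mathbf X)=\mathbf A_{(n)}(\mathbf X_l\mathbf X_l^T\otimes\mathbf X_m\mathbf X_m^T)\mathbf A_{(n)}^T\mathbf X_n .$$

For orthonormal $\mathbf X$, put

$$\mathbf W_n=\mathbf B_{(n)}\mathbf B_{(n)}^T,\qquad \mathbf Z_n=\mathbf X_n^{\perp T}\mathbf A_{(n)}(\mathbf X_l\otimes\mathbf X_m),$$

$$\mathbf G_n=\mathbf\Phi_n-\mathbf X_n\mathbf W_n=\mathbf X_n^\perp\mathbf Z_n\mathbf B_{(n)}^T .$$

The $\mathbf B_{(n)}$ are the Rayleigh quotient matrices of [3], and the $\mathbf W_n$ are the shifts. We call $\mathbf X$ a *solution* if $\mathbf G=\mathbf 0$, and *full-rank* if all $\mathbf W_n$ are nonsingular. Define the symmetric operator $\mathbf L$ by

$$(\mathbf L\mathbf\Delta)_n=\mathrm D\mathbf\Phi_n(\mathbf X)[\mathbf\Delta]-\mathbf\Delta_n\mathbf W_n .$$

Equations (13) and (14) of [3] read $\mathbf L\overline{\mathbf X}=4\mathbf\Phi(\mathbf X)$, so $\mathbf L$ is, up to sign, their matrix $\mathbf M_{\mathcal A,\mathbf X}$. Since $\mathbf\Phi$ is homogeneous of degree 5, a GRQI step is

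$$\mathbf L\mathbf\Delta=-\mathbf G,\qquad \overline{\mathbf X}=\mathbf X+\mathbf\Delta, \tag{1}$$

followed by orthonormalization. This defines a map on a product of Grassmann manifolds, which is analytic near any solution where $\mathbf L$ is nonsingular. We denote its derivative at that solution by $\mathbf J$. Quadratic convergence means $\mathbf J=\mathbf 0$.

Write $\mathbf\Delta_n=\mathbf X_n\mathbf E_n+\mathbf X_n^\perp\mathbf D_n$, and call $\mathbf E$ *vertical* and $\mathbf D$ *horizontal*. Let $\mathbf S_n$ be the symmetric part of $\mathbf E_n$, and put $\mathbf T_n=\mathbf S_l\otimes\mathbf I+\mathbf I\otimes\mathbf S_m$. Differentiation gives the following blocks of $\mathbf L$:

$$(\mathbf L_{vv}\mathbf E)_n=\mathbf W_n\mathbf E_n-\mathbf E_n\mathbf W_n+2\mathbf B_{(n)}\mathbf T_n\mathbf B_{(n)}^T, \tag{2}$$

$$(\mathbf L_{hv}\mathbf E)_n=\mathbf Z_n\mathbf B_{(n)}^T\mathbf E_n+2\mathbf Z_n\mathbf T_n\mathbf B_{(n)}^T. \tag{3}$$

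The block $\mathbf H=\mathbf L_{hh}$ is half the Riemannian Hessian of $g$. Express $\mathcal A$ in the bases $(\mathbf X_n,\mathbf X_n^\perp)$, with Greek indices for the columns of $\mathbf X_n^\perp$. Then

$$\langle\mathbf D,\mathbf H\mathbf D\rangle=\|\dot{\mathcal B}\|^2-\sum_n\operatorname{tr}(\mathbf D_n\mathbf W_n\mathbf D_n^T)+2\sum b_{ijk}\,a_{\alpha\beta k}(\mathbf D_1)_{\alpha i}(\mathbf D_2)_{\beta j}+\cdots. \tag{4}$$

The dots stand for the analogous sums for the other two pairs of modes. The tensor $\dot{\mathcal B}$ is the derivative of the core along $\mathbf D$, and it is bilinear in $\mathbf Z$ and $\mathbf D$.

We call $(\mathbf X,\mathcal B,\mathbf Z)$ the *first-order data*. They amount to $\mathbf X$ and the three products $\mathbf A_{(n)}(\mathbf X_l\otimes\mathbf X_m)$. The entries with exactly two Greek indices are the *outer entries*. They enter $\mathbf L$ only through $\mathbf H$.

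We need two preliminary facts. The first is a standard cone argument.

**Lemma 1.** *Let a $C^1$ map have a fixed point $x_*$ at which its derivative $\mathbf J$ has spectral radius $\rho>0$. There is a neighbourhood of $x_*$ such that, for almost every start in it, the iterates $x_\nu$ either leave it or satisfy $\limsup\|x_\nu-x_*\|^{1/\nu}\ge\rho$.*

*Proof.* Use coordinates $(u,w)$, where $u$ belongs to the eigenvalues of modulus $\rho$ and $w$ to the others. Choose norms and $0<\theta_1<\theta_2<\rho$ with $\|\mathbf Ju\|\ge\theta_2\|u\|$ and $\|\mathbf Jw\|\le\theta_1\|w\|$. If $\rho>1$, take $\theta_1>1$. In a small ball, a difference of two points with $\|u\|\ge\|w\|$ is mapped to another such difference, and $\|u\|$ is multiplied by at least $\theta_1$.

Suppose that two distinct exceptional starts have the same $w$. If $\rho>1$, the difference of their orbits is unbounded, which is impossible. If $\rho\le1$, both orbits converge to $x_*$. Their difference then satisfies $u_{\nu+1}=\mathbf Ju_\nu+o(\|u_\nu\|)$ with $u_\nu\ne0$. Hence $\liminf\|u_\nu\|^{1/\nu}\ge\rho$, again a contradiction. Fubini's theorem completes the proof. □

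**Lemma 2.** *Let $\mathcal A^0$ be a rank-$(R_1,R_2,R_3)$ tensor with mode spaces $\mathbf X^0$ and core $\mathcal B^0$, and let $\mathcal A=\mathcal A^0+\varepsilon\mathcal N$. For small $\varepsilon$, $g$ has a unique maximizer. It is analytic in $\varepsilon$ and is the only solution near $\mathbf X^0$. At this maximizer,*

$$\mathcal B=\mathcal B^0+O(\varepsilon),\qquad \mathbf H=\mathbf H^0+O(\varepsilon),\qquad \mathbf Z_n=\varepsilon\mathbf N_n(\mathbf I-\mathbf B^{0\dagger}_{(n)}\mathbf B^0_{(n)})+O(\varepsilon^2).$$

*Here $(\mathbf H^0\mathbf D)_n=-\mathbf D_n\mathbf W_n^0$ and $\mathbf N_n=\mathbf X_n^{0\perp T}\mathbf N_{(n)}(\mathbf X_l^0\otimes\mathbf X_m^0)$. All statements are locally uniform in $(\mathcal A^0,\mathcal N)$.*

*Proof.* For $\varepsilon=0$ we have $g\le\|\mathcal A^0\|^2$, with equality only at $\mathbf X^0$, and $\mathbf H^0$ is negative definite. Compactness and the implicit function theorem give everything except the last expansion. If the maximizer moves by $\varepsilon\mathbf D+O(\varepsilon^2)$, then $\mathbf Z_n=\varepsilon(\mathbf N_n-\mathbf D_n\mathbf B^0_{(n)})+O(\varepsilon^2)$. The condition $\mathbf Z_n\mathbf B_{(n)}^T=\mathbf 0$ gives $\mathbf D_n=\mathbf N_n\mathbf B^{0\dagger}_{(n)}$. □

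## 3 Local Behaviour of the Iteration

At a solution, rotate the columns of $\mathbf X_n$ so that $\mathbf W_n$ is diagonal. Let $\mathbb V$ be the disjoint union of the three index sets $\{1,\dots,R_n\}$, and let $\lambda_v$, $v\in\mathbb V$, be the diagonal entries of the shifts. A triple $t=(i,j,k)$ is a subset of $\mathbb V$, with indicator vector $\chi_t$. Define

$$\mathbf\Gamma=2\sum_t b_t^2\,(\chi_t\chi_t^T-\operatorname{diag}\chi_t),\qquad \mathbf C\mathbf D=2\sum_t b_t\dot b_t\,\chi_t,\qquad \widehat{\mathbf L}=\begin{pmatrix}\mathbf\Gamma&\mathbf C\\ \mathbf C^T&\mathbf H\end{pmatrix}.$$

The operator $\mathbf C$ is the derivative of the diagonals of the shifts. Since $\operatorname{tr}\mathbf W_n=g$ is stationary, the range of $\mathbf C$ lies in the space $\mathbb U$ of vectors that sum to zero in each mode. This space has dimension $R_1+R_2+R_3-3$. In the basis of $\mathbb U^\perp$ formed by the indicators of the three modes, the quadratic form $\mathbf\Gamma$ has matrix

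$$2\|\mathcal B\|^2\,\mathbf\Gamma_0,\qquad \mathbf\Gamma_0=\begin{pmatrix}0&1&1\\1&0&1\\1&1&0\end{pmatrix}, \tag{5}$$

which is nonsingular if $\mathcal B\ne0$. All our results rest on the next theorem.

**Theorem 1.** *At a solution, $\det\mathbf L=\pm\det\widehat{\mathbf L}\,\prod(\lambda_v-\lambda_w)^2$, where the product runs over the pairs of distinct indices of the same mode. If $\mathbf L$ is nonsingular, then*

$$\mathbf J=\mathbf I-(\mathbf L^{-1})_{hh}\mathbf H=\mathbf I-(\widehat{\mathbf L}^{-1})_{hh}\mathbf H. \tag{6}$$

*If in addition $\mathbf\Gamma$ is nonsingular, then*

$$\mathbf J=(\mathbf Q-\mathbf H)^{-1}\mathbf Q,\qquad \mathbf Q=\mathbf C^T\mathbf\Gamma^{-1}\mathbf C. \tag{7}$$

*If $\mathbf L$ is nonsingular and $\mathbf\Gamma$ is singular, then $1$ is an eigenvalue of $\mathbf J$.*

*Proof.* The derivative of $\mathbf G$ along $\mathbf D$ is $\mathbf L(\mathbf X^\perp\mathbf D)-\mathbf X\dot{\mathbf W}$. It is horizontal, because $\mathbf X_n^T\mathbf G_n$ vanishes identically and $\mathbf G=\mathbf 0$ at the solution. Hence

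$$\dot{\mathbf W}=\mathbf L_{vh}\mathbf D,\qquad \dot{\mathbf G}=\mathbf X^\perp\mathbf H\mathbf D. \tag{8}$$

To first order, only the horizontal part of $\mathbf\Delta$ moves the subspaces. This gives the first formula in (6).

Split $\mathbf E$ into its skew part, its off-diagonal symmetric part and its diagonal $s\in\mathbb R^{\mathbb V}$. By (2) and (3), $\mathbf L$ maps the skew unit matrix at position $(v,w)$ to $\lambda_v-\lambda_w$ times the symmetric unit matrix at that position. Thus each skew column of $\mathbf L$ has at most one nonzero entry, and by symmetry so has each skew row. By (2) and (8), the block of $\mathbf L$ belonging to $(s,\mathbf D)$ is $\widehat{\mathbf L}$. Expansion along the skew rows and columns gives the determinant.

For a horizontal right-hand side, the skew equations force the off-diagonal symmetric part to vanish. The off-diagonal symmetric equations only determine the skew part. What remains is the system with matrix $\widehat{\mathbf L}$, which proves (6). Taking the Schur complement gives (7).

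Finally, let $\mathbf\Gamma s=0$ with $s\ne0$. Then $\widehat{\mathbf L}(s,\mathbf 0)=(0,\mathbf C^Ts)$, so $\mathbf C^Ts\ne\mathbf 0$ and $(\widehat{\mathbf L}^{-1})_{hh}\mathbf C^Ts=\mathbf 0$. If $\mathbf H$ is nonsingular, $\mathbf J$ fixes $\mathbf H^{-1}\mathbf C^Ts$. Otherwise it fixes the kernel of $\mathbf H$. □

Theorem 1 of [3] asserts $\dot{\mathbf W}=\mathbf 0$, which would give $\mathbf C=\mathbf 0$. In its proof, the first-order terms containing $\Delta\mathbf X^{(2)}$ or $\Delta\mathbf X^{(3)}$ have zero trace, but they need not vanish. For rank $(1,1,1)$ this makes no difference: $\mathbb U=\{0\}$, and (7) confirms quadratic convergence.

Now put

$$d=\max(0,\,R_1-R_2-R_3+1).$$

For $s$ supported in the first mode, $\mathbf\Gamma s=0$ imposes $R_2+R_3$ equations. Those of the second mode have the same sum as those of the third. Therefore

$$\dim\ker\mathbf\Gamma\ge d \tag{9}$$

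for every core, and Theorem 1 has the following consequence.

**Corollary 1.** *If $R_1\ge R_2+R_3$, then $\mathbf J$ has the eigenvalue $1$ at every solution where $\mathbf L$ is nonsingular. For these ranks, the conclusion of [3, Theorem 2] fails whenever its hypothesis holds.*

For the generic results we order the modes and assume

$$R_1\ge R_2\ge R_3,\qquad 2\le R_1\le R_2R_3,\qquad I_1,I_2,I_3\ge2R_1. \tag{10}$$

The inequality $R_1\le R_2R_3$ is necessary for full-rank cores to exist. The pairs $(\mathcal B,\mathbf Z)$ at full-rank solutions are parametrized by $\mathbf Z_n=\mathbf N_n(\mathbf I-\mathbf B_{(n)}^\dagger\mathbf B_{(n)})$, with $\mathbf N$ arbitrary. We call a property of such pairs *generic* if it holds outside the zero set of a nonzero polynomial in $(\mathcal B,\mathbf N)$.

**Lemma 3.** *Under (10), the following properties are generic.*

1. *Each $\mathbf W_n$ has simple eigenvalues, and $\dim\ker\mathbf\Gamma=d$.*
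2. *If $d=0$, then $\mathbf Q\ne\mathbf 0$. If $d>0$, then $\mathbf C^T$ is injective on $\ker\mathbf\Gamma$.*
3. *If $R_1=R_2=R_3=R$, then $\operatorname{rank}\mathbf Q=3R-3$.*
4. *As polynomials in the outer entries, $\det\mathbf L$ and $\det\mathbf H$ are linearly independent.*

*Proof.* Simplicity of the eigenvalues is the nonvanishing of a discriminant. When it holds, the elimination in Theorem 1 gives $\dim\ker\mathbf\Gamma=\dim\ker\mathbf L_{vv}$ and, for nonsingular $\mathbf\Gamma$, $\mathbf Q=\mathbf L_{hv}\mathbf L_{vv}^{-1}\mathbf L_{vh}$. It also shows that $\mathbf C^T$ is injective on $\ker\mathbf\Gamma$ exactly when $\mathbf L$ is injective on vertical directions. Moreover, $\mathbf C$ has the same rank as the derivative of the traces of the powers $\mathbf W_n,\dots,\mathbf W_n^{R_n}$. In view of (9), each property is a lower bound on the rank of a matrix that is rational in $(\mathcal B,\mathbf N)$. One example for each property therefore suffices.

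We use cores with a free support, a device known from the study of moment polytopes [6]. Let $\Omega$ be a set of triples covering $\mathbb V$, any two of which differ in at least two positions. Put $2b_t^2=p_t>0$ on $\Omega$ and $b_t=0$ elsewhere. Then the $\mathbf W_n$ are diagonal and nonsingular, with simple eigenvalues for generic weights $p_t$.

Suppose that $t,t'\in\Omega$ share the index $v$ of mode $n$. Give one row of $\mathbf Z_n$ the entries $1/(2b_t)$ and $-1/(2b_{t'})$ at the positions $t\setminus\{v\}$ and $t'\setminus\{v\}$. This row is orthogonal to the rows of $\mathbf B_{(n)}$, and it contributes exactly the direction $\chi_t-\chi_{t'}$ to the range of $\mathbf C$. Different indices of one mode use disjoint positions and can share a row. Each index lies in at most $R_1$ triples, and $\mathbf Z_n$ has at least $R_1$ rows. We can therefore make the range of $\mathbf C$ equal to the span of one such difference, or of all of them.

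*The case $d=0$.* The numbers $r_n=R_n-1$ satisfy the triangle inequality. If their sum is odd, all are positive. We then set aside one index larger than 1 from each mode, join these three indices pairwise, and decrease each $r_n$ by one. The triangle inequality persists. We match the remaining indices larger than 1, using $(r_l+r_m-r_n)/2$ pairs between modes $l$ and $m$.

Complete every pair to a triple by the index 1 of the missing mode. Give it weight $\eta x_t$, with generic $x_t>0$ and small $\eta>0$. Add the triple $(1,1,1)$ with weight 1. This support is free, and

$$\mathbf\Gamma=\begin{pmatrix}\mathbf\Gamma_0+O(\eta)&O(\eta)\\O(\eta)&\eta\mathbf\Gamma_1\end{pmatrix},$$

where $\mathbf\Gamma_1$ is block diagonal with nonsingular blocks

$$\begin{pmatrix}0&x\\x&0\end{pmatrix}\quad\text{or}\quad\begin{pmatrix}0&x&x'\\x&0&x''\\x'&x''&0\end{pmatrix}.$$

Thus $\mathbf\Gamma$ is nonsingular, and $\eta\mathbf\Gamma^{-1}\to\mathbf 0\oplus\mathbf\Gamma_1^{-1}$ as $\eta\to0$. Let $t$ belong to a $2\times2$ block, or else to the weight $x''$, and put $y=\chi_t-\chi_{111}$. Then $\eta\,y^T\mathbf\Gamma^{-1}y$ tends to $2/x$ or to $-(x-x')^2/(2xx'x'')$. Both limits are nonzero. Choosing the range of $\mathbf C$ to be spanned by $y$ gives $\mathbf Q\neq\mathbf 0$.

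*The case $d>0$.* Choose a connected simple bipartite graph with $R_1$ edges on the indices of modes 2 and 3. Let $\Omega$ consist of the triples $(i,j,k)$ for which $(j,k)$ is the $i$-th edge, with weights $p_i$. Suppose $\mathbf\Gamma s=0$. By connectedness, the equations of mode 1 say that $s$ equals a constant $\tau$ on mode 2 and $-\tau$ on mode 3. Summing the equations of each other mode gives $\sum p_i(s_i\mp\tau)=0$, so $\tau=0$.

The remaining equations put $(p_is_i)$ in the kernel of the incidence matrix of the graph. That matrix has rank $R_2+R_3-1$, so $\dim\ker\mathbf\Gamma=d$. Let the range of $\mathbf C$ contain all the differences. If also $\mathbf C^Ts=\mathbf 0$, then $s_i$ is the same on all edges, and $\sum p_is_i=0$ forces $s=0$. This proves properties 1 and 2.

*Property 3.* Take $\Omega=\{(i,j,k):k\equiv i+j\bmod R\}$ with all the differences. If $\mathbf C^Ts=\mathbf 0$, then $s^{(1)}_i+s^{(2)}_j+s^{(3)}_{i+j}$ is constant. The cyclic increments of $s^{(3)}$ are then all equal, hence zero. So $s$ is constant in each mode, and the range of $\mathbf C$ is $\mathbb U$. Generically this holds together with the nonsingularity of $\mathbf\Gamma$. If $u\in\mathbb U$ and $\mathbf\Gamma^{-1}u\in\mathbb U^\perp$, then (5) gives $u=0$. The form $\mathbf\Gamma^{-1}$ is thus nondegenerate on $\mathbb U$, and $\operatorname{rank}\mathbf Q=3R-3$.

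*Property 4.* Take the example for property 2. If $d=0$, write $\mathbf C=y\mathbf C_0$ with $\mathbf C_0$ a row. If $d>0$, let $\mathbf C_0$ be the component of $\mathbf C$ in an orthonormal basis of $\ker\mathbf\Gamma$. In both cases $\mathbf C_0$ has full row rank.

Replace $\mathbf Z$ by $\varepsilon\mathbf Z$. By (4), $\mathbf H=\mathbf H^0+\mathbf H'+O(\varepsilon^2)$, where $\mathbf H'$ is the contribution of the outer entries, which we take small. By Theorem 1, $\det\mathbf L/\det\mathbf H$ is a fixed nonzero multiple of

$$\det(\mathbf\Gamma-\varepsilon^2\mathbf C\mathbf H^{-1}\mathbf C^T)=\begin{cases}\det\mathbf\Gamma\cdot\big(1+\varepsilon^2\varphi\,y^T\mathbf\Gamma^{-1}y+O(\varepsilon^4)\big),&d=0,\\ \gamma\,\varepsilon^{2d}\big(\varphi+O(\varepsilon^2)\big),&d>0.\end{cases}$$

Here $\gamma$ is the product of the nonzero eigenvalues of $\mathbf\Gamma$, and

$$\varphi=\varphi(\mathbf H')=\det\big(-\mathbf C_0(\mathbf H^0+\mathbf H')^{-1}\mathbf C_0^T\big).$$

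It suffices to show that $\varphi$ is not constant. Put $\mathbf F=(-\mathbf H^0)^{-1/2}$ and $\mathbf K=\mathbf F\mathbf H'\mathbf F$, and let $\mathbf V$ be an orthonormal basis of the range of $\mathbf F\mathbf C_0^T$. The coefficient of $\tau^2$ in $\log\varphi(\tau\mathbf H')$ is

$$\|\mathbf K\mathbf V\|^2-\tfrac12\|\mathbf V^T\mathbf K\mathbf V\|^2\ge\tfrac12\|\mathbf K\mathbf V\|^2 .$$

This is positive for some $\mathbf H'$, because no $\mathbf D\ne\mathbf 0$ is annihilated by every $\mathbf H'$. Indeed, suppose for instance that row $\beta$ of $\mathbf D_2$ is nonzero. Since $\mathbf B_{(2)}$ has full row rank, $\sum_jb_{ijk}(\mathbf D_2)_{\beta j}\ne0$ for some $i,k$. A single nonzero outer entry $a_{\alpha\beta k}$ then gives $\mathbf H'\mathbf D\ne\mathbf 0$. □

We can now describe the iteration on a low-rank signal with small noise.

**Theorem 2.** *Assume (10), and let $\mathcal A=\mathcal A^0+\varepsilon\mathcal N$ be as in Lemma 2. For almost every $(\mathcal B^0,\mathcal N)$ and all sufficiently small $\varepsilon\ne0$, $\mathbf L$ is nonsingular at the maximizer $\mathbf X_*$, and the following holds in a neighbourhood of $\mathbf X_*$.*

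*(a) If $R_1<R_2+R_3$, the GRQI converges to $\mathbf X_*$. From almost every start the convergence is exactly linear:*

$$\limsup_{\nu\to\infty}\operatorname{dist}(\mathbf X^{[\nu]},\mathbf X_*)^{1/\nu}=\rho(\mathbf J)=c\,\varepsilon^2(1+o(1))\quad(\varepsilon\to0),\qquad c>0 .$$

*(b) If $R_1\ge R_2+R_3$, the GRQI has a $d$-dimensional manifold of fixed points, on which $\mathbf X_*$ is the only solution. Every start converges to a point of this manifold. The starts that converge to $\mathbf X_*$ form a submanifold of codimension $d$.*

*Proof.* By Lemma 2, $(\mathcal B,\mathbf Z/\varepsilon)$ converges to a pair with the properties in Lemma 3.

(a) We have $\mathbf Q=\varepsilon^2\mathbf Q^0+O(\varepsilon^3)$ with $\mathbf Q^0\ne\mathbf 0$. Hence $\mathbf L$ is nonsingular, and (7) gives $\mathbf J/\varepsilon^2\to(-\mathbf H^0)^{-1}\mathbf Q^0$. The limit is similar to a nonzero symmetric matrix, so its spectral radius $c$ is positive. The fixed point is attracting, with root-convergence factor at most $\rho(\mathbf J)$. Lemma 1 gives the opposite inequality.

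(b) By (9) and continuity, $\ker\mathbf\Gamma$ has dimension $d$ for all cores near $\mathcal B^0$. Let $\varepsilon\mathbf C_0$ be the component of $\mathbf C$ in this kernel. The limit of $\mathbf C_0$ has rank $d$. In $\widehat{\mathbf L}(s,\mathbf D)=(0,\mathbf Y)$, eliminate the component of $s$ in the range of $\mathbf\Gamma$. With $s_0$ the other component, this leaves

$$(\mathbf H^0+O(\varepsilon))\mathbf D+\mathbf C_0^T(\varepsilon s_0)=\mathbf Y,\qquad \mathbf C_0\mathbf D=0 .$$

Since $\mathbf H^0$ is definite, this system is nonsingular, and so is $\mathbf L$. Moreover, $(\mathbf L^{-1})_{hh}\mathbf H$ tends to a projector onto the kernel of the limit of $\mathbf C_0$. Thus $d$ eigenvalues of $\mathbf J$ tend to 1 and the others tend to 0.

Fix a small $\varepsilon\ne0$. By (2), $\mathbf L_{vv}$ depends only on the core. Its kernel therefore has dimension $d$ at every $\mathbf X$ near $\mathbf X_*$, whether or not $\mathbf X$ is a solution. Parametrize this kernel by $\mathbf E(\mathbf X,u)$, analytic in $\mathbf X$ and linear in $u\in\mathbb R^d$, and consider the equation

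$$\mathbf X^{\perp T}\mathbf G(\mathbf X)+\mathbf L_{hv}(\mathbf X)\,\mathbf E(\mathbf X,u)=\mathbf 0. \tag{11}$$

At $(\mathbf X_*,0)$ its derivative with respect to the subspaces is the nonsingular operator $\mathbf H$. It has a local analytic solution $\mathbf X(u)$, which is an immersion because $\mathbf L_{hv}$ is injective on $\ker\mathbf L_{vv}$. At $\mathbf X(u)$, the vertical step $\mathbf\Delta=\mathbf X\mathbf E$ solves (1), so the subspaces do not move. Yet $\mathbf G\ne\mathbf 0$ for $u\ne0$, by (11).

Choose analytic coordinates $(u,w)$ in which these fixed points are given by $w=0$. The transverse eigenvalues are the small ones. In a suitable norm, one step satisfies $\|w^+\|\le\frac12\|w\|$ and $\|u^+-u\|=O(\|w\|)$, also for small complex $(u,w)$. The iterates converge uniformly to $(u_\infty(u,w),0)$, so $u_\infty$ is analytic. Since $u_\infty(u,0)=u$, its zero set is locally a submanifold of codimension $d$. □

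## 4 How Far the Iteration Can Be Improved

One might hope to repair the GRQI by a better Rayleigh quotient. Consider any iteration

$$\mathrm D\mathbf\Phi_n(\mathbf X)[\mathbf\Delta]-\mathbf\Delta_n\mathbf\Lambda_n=-\mathbf Y_n,\qquad \overline{\mathbf X}=\mathbf X+\mathbf\Delta, \tag{12}$$

in which the shifts $\mathbf\Lambda_n$ and the right-hand sides $\mathbf Y_n$ are $C^1$ functions of the first-order data. We require only that $\mathbf\Lambda=\mathbf W$ and $\mathbf Y=\mathbf 0$ at solutions, and that the new subspaces do not depend on the bases of the old ones. The GRQI is the case $\mathbf\Lambda=\mathbf W$, $\mathbf Y=\mathbf G$.

**Theorem 3.** *Assume (10), and fix an iteration (12). For almost every tensor $\mathcal A$, at every full-rank solution, $\mathbf L$ is nonsingular and the derivative of the iteration has a nonzero eigenvalue. Hence, from almost every start in a small neighbourhood, the iterates leave that neighbourhood or converge at best linearly.*

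*Proof.* Write $\mathbf J$ for the derivative of (12). The map that sends the first-order data to $(\mathbf Z_n\mathbf B_{(n)}^T)_n$ is a submersion when the core has full rank, and $\mathbf Y$ vanishes on its zero set. The differential of $\mathbf Y$ thus factors through the differential of this map. By (8), $\dot{\mathbf Y}=\mathbf\Psi\mathbf H\mathbf D$, where $\mathbf\Psi$ depends only on the first-order data at the solution.

If $\mathbf L$ is nonsingular, we obtain $\mathbf I-\mathbf J=(\mathbf L^{-1}\mathbf\Psi)_h\mathbf H$, where the subscript selects the horizontal rows. Let $\mathbf L_v$ consist of the vertical columns of $\mathbf L$, and form the square matrix $\mathbf\Xi=(\mathbf L_v\ \ \mathbf\Psi)$. Then $\mathbf L^{-1}\mathbf\Xi$ is block triangular, with diagonal blocks $\mathbf I$ and $(\mathbf L^{-1}\mathbf\Psi)_h$. Consequently,

$$\det(\mathbf I-\mathbf J)=\det\mathbf\Xi\cdot\frac{\det\mathbf H}{\det\mathbf L}.$$

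By (2) and (3), $\det\mathbf\Xi$ does not depend on the outer entries. If $\mathbf J$ is nilpotent, then $\det\mathbf L=\det\mathbf\Xi\cdot\det\mathbf H$. For generic $(\mathcal B,\mathbf Z)$, property 4 of Lemma 3 shows that this equation holds only for a null set of outer entries. The same is true of $\det\mathbf L=0$.

The pairs consisting of a tensor and a full-rank solution form a manifold of dimension $I_1I_2I_3$. Indeed, the equations $\mathbf Z_n\mathbf B_{(n)}^T=\mathbf 0$ are independent, and their number equals the dimension of the product of Grassmann manifolds. By Fubini's theorem the exceptional pairs form a null set in this manifold. The projection onto $\mathcal A$ is a smooth map between manifolds of equal dimension, so it preserves null sets. Lemma 1 gives the last assertion. □

The linear system itself must therefore change. A *bordering of size $q$* replaces (1) by

$$\begin{pmatrix}\mathbf L&\mathbf U_1\\ \mathbf U_2^T&\mathbf U_3\end{pmatrix}\begin{pmatrix}\mathbf\Delta\\y\end{pmatrix}=\begin{pmatrix}-\mathbf G\\0\end{pmatrix},\qquad y\in\mathbb R^q .$$

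The new blocks may depend continuously on $\mathbf X$ and arbitrarily on $\mathcal A$, and the matrix must be nonsingular at the solution. The Newton method [5] corresponds to the $R_1^2+R_2^2+R_3^2$ constraints $\mathbf X_n^T\mathbf\Delta_n=\mathbf 0$. Table 1 gives a smaller bordering that agrees with it to first order.

**Table 1.** One step of the bordered GRQI.

> 1. Orthonormalize $\mathbf X_n$, and rotate its columns so that $\mathbf W_n$ is diagonal.
> 2. Find $\mathbf\Delta$ and $y\in\mathbb U$ such that, for $n=1,2,3$, the diagonal entries of $\mathbf X_n^T\mathbf\Delta_n$ are all equal and $(\mathbf L\mathbf\Delta)_n+\mathbf X_n\operatorname{diag}(y^{(n)})=-\mathbf G_n$.
> 3. Replace $\mathbf X$ by $\mathbf X+\mathbf\Delta$.

**Theorem 4.** *(a) The bordering in Table 1 has size $R_1+R_2+R_3-3$. It converges quadratically near every solution at which $\mathcal B\ne0$, $\mathbf H$ is nonsingular and each $\mathbf W_n$ has simple eigenvalues.*

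*(b) Let $R_1=R_2=R_3=R\ge2$ and $I_n\ge2R$. For almost every tensor, at every full-rank solution, the least size of a bordering for which the iteration has zero derivative is $3R-3$.*

*Proof.* (a) Consider the bordered system at the solution, with a horizontal right-hand side $\mathbf Y$. The elimination in Theorem 1 reduces it to

$$\mathbf\Gamma s+\mathbf C\mathbf D+y=0,\qquad \mathbf C^Ts+\mathbf H\mathbf D=\mathbf Y,\qquad s\in\mathbb U^\perp,\quad y\in\mathbb U .$$

Projecting the first equation onto $\mathbb U^\perp$ gives $s=0$, by (5). Hence $\mathbf D=\mathbf H^{-1}\mathbf Y$ and $y=-\mathbf C\mathbf D$. The system is nonsingular, and by (8) the derivative of the iteration vanishes. The iteration is analytic because the eigenvalues are simple, so it converges quadratically.

(b) Lemma 3 and the measure argument in Theorem 3 show that, for almost every tensor, the hypotheses of (a) hold, $\mathbf L$ and $\mathbf\Gamma$ are nonsingular, and $\operatorname{rank}\mathbf J=\operatorname{rank}\mathbf Q=3R-3$. The leading block of the inverse of a bordered matrix differs from $\mathbf L^{-1}$ by a matrix of rank at most $q$. As in (6), the derivative of the iteration changes by a matrix of rank at most $q$. It can vanish only if $q\ge3R-3$. □

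## 5 Examples for Dimensionality Reduction in ICA

Theorem 2(a) fixes the signal and lets the noise tend to zero. We now show that no noise level is uniformly safe, even for well-conditioned signals and exact ICA models.

Variants 2 and 3 of [3] use one matrix $\mathbf X$ in $N$ symmetric modes, with $N=2$ and $N=4$, respectively. They linearize $\mathbf X\mathbf W=\mathbf\Phi(\mathbf X)$ with $\mathbf W$ frozen, where

$$\mathbf\Phi=\sum_j\mathbf A_j\mathbf X\mathbf X^T\mathbf A_j\mathbf X\qquad\text{or}\qquad \mathbf\Phi=\mathbf K_{(1)}(\mathbf X\mathbf X^T)^{\otimes3}\mathbf K_{(1)}^T\mathbf X .$$

Each $\mathbf\Phi$ is a multiple of the gradient of the squared norm of the core, and the step is again (1). Lemma 2 and Theorem 1 hold with the same proofs. Now $\mathbf\Gamma=2(N-1)\mathbf P$, where $p_{ij}$ is the sum of the squared core entries whose first two indices are $i,j$.

**Joint diagonalization.** Let $\mathcal A\in\mathbb R^{3\times3\times2}$ have the slices

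$$\mathbf A_1=\begin{pmatrix}4&0&-\varepsilon c\\0&1&0\\-\varepsilon c&0&\varepsilon\end{pmatrix},\qquad \mathbf A_2=\begin{pmatrix}0&c&0\\c&0&4\varepsilon\\0&4\varepsilon&0\end{pmatrix}, \tag{13}$$

with $c$ near 2 and small $\varepsilon>0$. This is an exact model with two strong sources and one weak source. To see this, put $f=(c,0,4\varepsilon)^T$ and $\tau=1/(f^T\mathbf A_1^{-1}f)=4/c^2+O(\varepsilon)$. Since $\mathbf A_1$ is positive definite, $\mathbf A_1-\tau ff^T-e_2e_2^T=m_3m_3^T$, and $\|m_3\|^2=O(\varepsilon)$. With $m_{1,2}=(\sqrt\tau f\pm e_2)/\sqrt2$ and $\mathbf M=(m_1\ m_2\ m_3)$, we have

$$\mathbf A_1=\mathbf M\mathbf M^T,\qquad \mathbf A_2=\tau^{-1/2}\,\mathbf M\operatorname{diag}(1,-1,0)\,\mathbf M^T .$$

**Theorem 5.** *Let $\mu\in\mathbb R\setminus\{0,1\}$. Consider either the basic GRQI with rank $(2,2,2)$ or Variant 2 with $R=2$. For every sufficiently small $\varepsilon>0$ there is $c=2+O(\varepsilon^2)$ such that $\operatorname{span}(e_1,e_2)$ is the unique optimal subspace for (13), $\mathbf L$ is nonsingular there, and $\mu$ is an eigenvalue of $\mathbf J$.*

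*Proof.* Let $\mathbf B_j$ be the leading $2\times2$ blocks, and put $z_1=(-\varepsilon c,0)^T$ and $z_2=(0,4\varepsilon)^T$. Since $\mathbf B_1z_1+\mathbf B_2z_2=0$, the subspace is a solution. By Lemma 2 it is the unique optimum. The shifts $\mathbf W_1=\mathbf W_2=\operatorname{diag}(16+c^2,1+c^2)$ and $\mathbf W_3=\operatorname{diag}(17,2c^2)$ have simple eigenvalues. Put

$$\mathbf P=\begin{pmatrix}16&c^2\\c^2&1\end{pmatrix},\qquad \delta=\det\mathbf P=16-c^4,\qquad \alpha=32\varepsilon^2c^2(17+2c^2),$$

and assume $\delta\ne0$.

In Variant 2, a horizontal direction is a row $(u_1,u_2)$, which $\mathbf C$ maps to $8\varepsilon cu_1(-1,1)^T$. Since $\mathbf\Gamma=2\mathbf P$, we get $\mathbf Q=\operatorname{diag}(\alpha/\delta,0)$. Furthermore,

$$\mathbf H=\varepsilon\mathbf B_1+\sum_j\big(z_jz_j^T+\|z_j\|^2\mathbf I\big)-\mathbf W_1$$

is diagonal, with first entry $-h$, where $h=16+c^2-4\varepsilon-\varepsilon^2(16+2c^2)$. If $\alpha+h\delta\neq0$, then $\mathbf L$ is nonsingular and (7) gives the eigenvalue

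$$\frac{\alpha}{\alpha+h\delta}. \tag{14}$$

For the basic GRQI, all operators commute with the exchange of modes 1 and 2. On symmetric vectors,

$$\mathbf\Gamma(s,s,s')=2(\mathbf Ps+\mathbf P's',\ \mathbf Ps+\mathbf P's',\ 2\mathbf P'^Ts),\qquad \mathbf P'=\begin{pmatrix}16&c^2\\1&c^2\end{pmatrix}.$$

This map is invertible uniformly for $c$ near 2. So $\mathbf Q=O(\varepsilon^2)$ on symmetric directions, and $\mathbf Q-\mathbf H$ is nonsingular there.

On antisymmetric vectors, $\mathbf\Gamma(s,-s,0)=-2(\mathbf Ps,-\mathbf Ps,0)$. The operator $\mathbf C$ maps $\mathbf D_1=-\mathbf D_2=(u_1,u_2)$ to such a vector, with $s=8\varepsilon cu_1(1,-1)^T$. On these directions $\mathbf Q=\operatorname{diag}(-\alpha/\delta,0)$. By (4), $\mathbf H$ is diagonal there with first entry $-h'$, where $h'=16+c^2+4\varepsilon-16\varepsilon^2$. We obtain (14) with $-h'$ in place of $h$.

It remains to solve $\alpha(1-\mu)=\mu h\delta$, or the same equation with $-h'$. Since $\alpha=O(\varepsilon^2)$ and $\delta$ has a simple zero at $c=2$, there is a root $c=2+O(\varepsilon^2)$. At this root $\delta\ne0$, and the denominator in (14) equals $\alpha/\mu\ne0$. □

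For $|\mu|>1$, Lemma 1 shows that almost every nearby start leaves a neighbourhood of the optimum. On the same tensors HOOI converges locally with factor $O(\varepsilon)$. Indeed, its sweep is analytic in $(\mathbf X,\varepsilon)$, and for $\varepsilon=0$ it maps a whole neighbourhood to the optimum.

**Fourth-order cumulants.** In Variant 3, the instability occurs for every pair of dominant mixing vectors that are neither parallel nor orthogonal.

**Theorem 6.** *Let $m_1,m_2\in\mathbb R^3$ be unit vectors that are neither parallel nor orthogonal. There is $\kappa_*\in(-1,0)$ with the following property. For almost every $m_3\in\mathbb R^3$, every $\mu\in\mathbb R\setminus\{0,1\}$ and all sufficiently small $\varepsilon\ne0$, there is $\kappa=\kappa_*+o(1)$ such that the cumulant*

$$\mathcal K=m_1^{\otimes4}+\kappa\,m_2^{\otimes4}+\varepsilon\,m_3^{\otimes4}$$

*has a unique optimal plane, at which Variant 3 has a nonsingular $\mathbf L$ and $\mathbf J$ has the eigenvalue $\mu$.*

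*Proof.* First let $\varepsilon=0$ and work in the plane of $m_1,m_2$. Put $\omega=m_1^Tm_2$ and $\mathbf M=(m_1\ m_2)$. Then

$$\mathbf W=\mathbf M\begin{pmatrix}1&\kappa\omega^3\\\kappa\omega^3&\kappa^2\end{pmatrix}\mathbf M^T .$$

This is a multiple of $\mathbf I$ only if $\kappa^2=1$ and $\kappa\omega^3=-\omega$, which is impossible for $0<|\omega|<1$. So the eigenvalues are simple, and $\delta=\det\mathbf P$ is analytic for $\kappa\in[-1,0)$.

For $\kappa=-1$, use coordinates with $m_{1,2}=(\cos\theta,\pm\sin\theta)^T$. Up to permutations, the only nonzero core entries are $b_{1112}=2\cos^3\theta\sin\theta$ and $b_{1222}=2\cos\theta\sin^3\theta$. The shift is diagonal, and $\delta=-(b_{1112}^2-b_{1222}^2)^2<0$.

As $\kappa\to0$, the leading eigenvector of $\mathbf W$ is $m_1+O(\kappa)$. All core entries containing the index 2 are then $O(\kappa)$, while $b_{1111}\to1$ and $b_{2222}=\kappa(1-\omega^2)^2+O(\kappa^2)$. Thus $\delta\ge b_{1111}^2b_{2222}^2-O(\kappa^4)>0$. We conclude that $\delta$ changes sign at an isolated zero $\kappa_*\in(-1,0)$.

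Now let $\varepsilon$ be small and $\kappa$ near $\kappa_*$, and consider the optimum given by Lemma 2. Since the trace of the shift is stationary, $\mathbf C=(1,-1)^Tw^T$ for some $w\in\mathbb R^2$. For $\delta\neq0$ we have $\mathbf Q=\|\mathcal B\|^2ww^T/(6\delta)$. If also $\alpha+\delta\ne0$, where

$$\alpha=\tfrac16\|\mathcal B\|^2\,w^T(-\mathbf H)^{-1}w,$$

then $\mathbf L$ is nonsingular and $\mathbf J$ has the eigenvalue $\alpha/(\alpha+\delta)$.

We claim that $\alpha>0$. Put $\mathbf S=\operatorname{diag}(1,-1)$ and $\mathbf T=\mathbf S\otimes\mathbf I\otimes\mathbf I+\mathbf I\otimes\mathbf S\otimes\mathbf I+\mathbf I\otimes\mathbf I\otimes\mathbf S$. Let $u$ be the component of $m_3$ in the plane of $m_1,m_2$, and $\zeta$ its normal component. The analogue of (3) and Lemma 2 give

$$w^T=\mathbf Z\mathbf T\mathbf B_{(1)}^T=\varepsilon\zeta\,(u^{\otimes3})^T(\mathbf I-\mathbf B_{(1)}^{0\dagger}\mathbf B^0_{(1)})\mathbf T\mathbf B_{(1)}^{0T}+O(\varepsilon^2).$$

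Suppose that at $\kappa_*$ the coefficient of $\varepsilon$ vanishes for all $m_3$. The cubes $u^{\otimes3}$ span the symmetric tensors, so $\mathbf T$ preserves the row space of $\mathbf B^0_{(1)}$, which is $\operatorname{span}(m_1^{\otimes3},m_2^{\otimes3})$. Expanding $\mathbf Sm_1$ and $\mathbf Sm_2$ in the basis $m_1,m_2$ shows that both $m_i$ are eigenvectors of $\mathbf S$. They are then parallel or orthogonal, a contradiction.

The coefficient is polynomial in $m_3$, so it is nonzero for almost every $m_3$. Hence $0<\alpha=O(\varepsilon^2)$ for $\kappa$ near $\kappa_*$. By the sign change of $\delta$, the equation $\alpha(1-\mu)=\mu\delta$ has a root $\kappa=\kappa_*+o(1)$. At this root $\delta\ne0$ and $\alpha+\delta=\alpha/\mu\ne0$. □

## 6 Conclusion

Beyond rank $(1,1,1)$, and in dimensions at least twice the largest rank, the higher-order GRQI is generically at best linear, whatever smooth shifts and right-hand sides are computed from the first-order data. If $R_1\ge R_2+R_3$ and the noise is small, the original iteration generically converges to a non-stationary point from almost every start near the optimum. In ICA, an arbitrarily weak extra source can make the optimal subspace unstable. Bordering the system by $R_1+R_2+R_3-3$ equations restores quadratic convergence at nonzero nondegenerate solutions whose shifts have simple eigenvalues. For rank $(R,R,R)$ this number is generically the smallest possible.
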